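# The Compact Genetic Algorithm Need Not Converge to a Local Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**
The compact Genetic Algorithm (cGA) is an Estimation of Distribution Algorithm that stores one probability per bit. The main theorem of Rastegar and Hariri states that, on an injective function and with a small learning step, the cGA converges to a local maximum. We show that this theorem is false, so it has no proof at its stated strength. We give an injective function of six bits on which the probability of ending at a local maximum tends to zero with the learning step, and on which the associated Ordinary Differential Equation (ODE) approaches no corner of the cube. Both failures persist when the initial vector is perturbed. We also give short, self-contained proofs of what remains true. The asymptotically stable points of the ODE are exactly the local maxima. Whenever the ODE converges to a corner, that corner is a local maximum, and the cGA ends there with probability tending to one.

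## 1 Introduction

A Genetic Algorithm searches by selecting and recombining the members of a population. Estimation of Distribution Algorithms (EDAs) replace recombination by sampling from a probabilistic model, which is then shifted towards the better samples. In the simplest EDAs the bits are independent. This class contains Population-based Incremental Learning (PBIL), the Univariate Marginal Distribution Algorithm (UMDA), and the compact Genetic Algorithm (cGA) (Harik et al., 1999).

These algorithms are often studied through deterministic limit models; see (Krejca and Witt, 2018) for a survey. The stability of local optima in such models was shown for the PBIL in (Gonzalez et al., 2000) and for the UMDA in (Zhang, 2004). Convergence of the limiting flow on linear functions is proven in (Ollivier et al., 2017). For monotone functions, (Rastegar, 2011) gives explicit lower bounds on the probability that the cGA reaches the optimum.

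For general injective functions, the convergence of the cGA was considered in (Rastegar and Hariri, 2006), which we call RH. Theorem 2 of RH says that the stationary points of the limiting ODE are the corners of the cube, and that the stable ones are the local maxima. Their main result, Theorem 3, says that the cGA started at the center of the cube always converges to a local maximum. The result is repeated in (Rastegar, 2011), and we know of no earlier correction.

Our aim was a simpler proof of this result, but the result is false, both for the algorithm and for its ODE. We prove this with an example that can be checked by hand (Theorem 2). We then prove the conclusion under one additional hypothesis, which is also necessary in the case of the ODE (Theorem 3). The correct parts of the stability theorem of RH follow in a few lines from a factorization of the drift, with no Jacobian computation (Theorem 1). No result of RH is used.

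Section 2 recalls the algorithm. Section 3 makes the convergence claim precise and factorizes the drift. Section 4 relates the algorithm to its ODE and then treats stability and convergence. Section 5 closes with open questions.

## 2 The Compact Genetic Algorithm

Let $\Omega=\{0,1\}^n$ and let $g:\Omega\to\mathbb R$ be an injective function to be maximized. The learning step is $\alpha=1/(2N)$ for a positive integer $N$. The state of the cGA is a Probability Vector (PV) $p(k)\in\{0,\alpha,\dots,1\}^n$. At iteration $k$, two solutions $a,b$ are drawn independently from the distribution

$$\Pr(y\mid p)=\prod_{i=1}^n p_i^{y_i}(1-p_i)^{1-y_i},\qquad p=p(k).$$

The one with the larger value of $g$ is the winner $w(k)$ and the other is the loser $l(k)$; if $a=b$, both equal $a$. The update is

$$p(k+1)=p(k)+\alpha\,(w(k)-l(k)).\tag{1}$$

The standard initial PV is the center $c_n=(1/2,\dots,1/2)$.

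A component that reaches $0$ or $1$ is fixed forever. If some component is not yet fixed, then two different solutions have positive probability, and drawing this pair repeatedly fixes a further component within $2N$ iterations. Since the chain is finite, it almost surely stops at a point $p(\infty)\in\Omega$.

## 3 Problem Formulation

**Definition 1.** A solution is a *local maximum* of $g$ if flipping any single bit decreases $g$.

**Definition 2.** The points of $K=[0,1]^n$ are *configurations*. Those in $\Omega$ are *deterministic*, or *corners*. The *drift* of $g$ is $f(p)=E\{w-l\}$, where the two samples are drawn from $\Pr(\cdot\mid p)$. The *ODE* of $g$ is

$$\frac{dX}{dt}=f(X).\tag{2}$$

Theorem 3 of RH can be read in three ways. Each is a claim about every injective $g$, with $p(0)=X(0)=c_n$.

- **(A)** For all sufficiently small $\alpha$, $p(\infty)$ is almost surely a local maximum.
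- **(B)** The probability that $p(\infty)$ is a local maximum tends to $1$ as $\alpha\to0$.
- **(C)** $X(t)$ converges to a local maximum as $t\to\infty$.

We will refute (B), and hence the stronger claim (A), as well as (C).

Write $a^{i\to1}$ and $a^{i\to0}$ for the solution $a$ with its $i$th bit set to $1$ and to $0$. The following factorization is known; see, for example, (Rastegar, 2011).

**Lemma 1.** For $p\in K$,

$$f_i(p)=2p_i(1-p_i)\,h_i(p),\qquad h_i(p)=E\{\operatorname{sgn}(g(a^{i\to1})-g(b^{i\to0}))\}.\tag{3}$$

The function $h_i$ is a polynomial that does not involve $p_i$.

**Proof.** We have $w_i-l_i=0$ unless $a_i\ne b_i$. This event has probability $2p_i(1-p_i)$ and is independent of the other bits. On it, $w_i-l_i$ is $1$ if the sample with $i$th bit $1$ wins, and $-1$ otherwise. The expectation defining $h_i$ is a finite sum over the other bits only. ⋄

By (3) and uniqueness of solutions, a component of $X$ that starts at $0$ or $1$ is constant, and one that starts in $(0,1)$ stays there. In the latter case,

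$$\frac{d}{dt}\ln\frac{X_i}{1-X_i}=2h_i(X).\tag{4}$$

**Definition 3.** A *Lyapunov function at* $p^0\in K$ is a $C^2$ function $V$, defined near $p^0$, such that $V(p^0)=0$ and

$$V(p)>0,\qquad \nabla V(p)\cdot f(p)\le0$$

for all $p\in K\setminus\{p^0\}$ near $p^0$.

## 4 Analysis of the Compact Genetic Algorithm

Two lemmas pass from the ODE to the algorithm. The first is the standard finite-time approximation (Kushner, 1984), proven here for completeness. The second controls the final state. Throughout, $g$ is fixed, and "$p(0)\to X(0)$" refers to non-random initial PVs as $\alpha\to0$. This includes the case $p(0)=X(0)=c_n$.

**Lemma 2.** If $p(0)\to X(0)$, then $p(\lfloor T/\alpha\rfloor)\to X(T)$ in probability for every fixed $T\ge0$.

**Proof.** For $k\le T/\alpha$,

$$p(k)=p(0)+\alpha\sum_{j<k}f(p(j))+M(k),\qquad X(k\alpha)=X(0)+\alpha\sum_{j<k}f(X(j\alpha))+O(\alpha),$$

where $M$ is a martingale with $E\|M(k)\|^2\le n\alpha^2k\le nT\alpha$. Let $L$ be a Lipschitz constant of $f$ on $K$ and put $e_k=E\|p(k)-X(k\alpha)\|$. Then $e_k\le e_0+O(\sqrt\alpha)+L\alpha\sum_{j<k}e_j$. Gronwall's inequality gives $e_k\le(e_0+O(\sqrt\alpha))\exp(LT)\to0$. ⋄

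**Lemma 3.** Suppose that there is a Lyapunov function $V$ at $p^0$, and that $p^0_i=0$ and $h_i(p^0)<0$. Then $p^0$ has an open neighborhood $D$ in $K$ with the following property. If a solution $X$ of (2) visits $D$ and $p(0)\to X(0)$, then $\Pr(p_i(\infty)=0)\to1$.

**Proof.** By (3), we can choose small $\rho,\gamma\in(0,1)$ such that, on the convex set $B=\{p\in K:\|p-p^0\|\le2\rho\}$, the conditions of Definition 3 hold and $f_i(p)\le-\gamma p_i$. Let $2\beta>0$ be the minimum of $V$ over the points of $B$ at distance at least $\rho$ from $p^0$. Put

$$D=\{p\in K:\|p-p^0\|<\rho,\ V(p)<\beta\},\qquad W=\max(V-\beta,0)^3.$$

The function $W$ is $C^2$, vanishes on $D$, and satisfies $\nabla W\cdot f\le0$ on $B$.

First let $p(0)\in D$ and $\alpha\sqrt n\le\rho$. Let $\tau$ be the first $k$ with $\|p(k)-p^0\|\ge\rho$. The PV lies in $B$ up to and including time $\tau$. By Taylor's formula, each step taken at a time $k<\tau$ increases $W$ by at most $C\alpha^2$ in conditional expectation, where $C$ is independent of $\alpha$ and $p(0)$. Hence, for every $m$,

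$$\beta^3\Pr(\tau\le m)\le E\{W(p(\min(\tau,m)))\}\le C\alpha^2m.$$

Each such step also multiplies $p_i$ by at most $1-\gamma\alpha$ in conditional expectation, so $E\{p_i(m)\mathbf 1_{\tau>m}\}\le e^{-\gamma\alpha m}$. As in multiplicative drift analysis (Doerr et al., 2012), we now use the fact that a nonzero value of $p_i$ is at least $\alpha$. This gives

$$\Pr(p_i(\infty)\ne0)\le\Pr(p_i(m)\ne0)\le C\beta^{-3}\alpha^2m+\alpha^{-1}e^{-\gamma\alpha m}.$$

For $m=\lceil\alpha^{-3/2}\rceil$, the right side is $O(\sqrt\alpha)$, uniformly over initial PVs in $D$.

In general, choose $T$ with $X(T)\in D$. By Lemma 2, $p(\lfloor T/\alpha\rfloor)\in D$ with probability tending to one, and the Markov property completes the proof. ⋄

### 4.1 Stationary Configurations and the Stability Property

Parts 1 and 2 below contain parts 1 and 3 of Theorem 2 of RH. Part 3 uses a volume argument that is classical for replicator dynamics (Eshel and Akin, 1983) (Hofbauer and Sigmund, 1998). Stability is understood within $K$.

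**Theorem 1.** For every injective $g$, the ODE (2) has the following properties.

1. Every corner is stationary.
2. Every local maximum is asymptotically stable. Every other corner is unstable, and is not the limit of any solution that starts in $(0,1)^n$.
3. No non-deterministic configuration is asymptotically stable.

**Proof.**

1. This is immediate from (3).

2. By exchanging the labels $0$ and $1$ in some positions, assume that the corner is $0$. Then $h_i(0)=1$ if flipping bit $i$ increases $g$, and $h_i(0)=-1$ otherwise. By (3) and continuity, on a small box $[0,\delta)^n$ we have $f_i(p)\ge p_i/2$ in the first case and $f_i(p)\le-p_i/2$ in the second. If $0$ is a local maximum, all components of a solution in the box therefore decrease exponentially to $0$. Otherwise the first case holds for some $i$, and every solution in the box with $X_i>0$ must leave it.

3. A non-deterministic configuration lies in the relative interior of a face of $K$ of positive dimension, and this set is invariant. On it, use the coordinates $\ln(p_i/(1-p_i))$ for the free components. The vector field (4) has zero divergence because $h_i$ does not involve $p_i$. By Liouville's theorem, the flow preserves volume in these coordinates. An asymptotically stable point would attract a small closed ball uniformly, and so shrink its volume to zero. ⋄

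Part 2 of Theorem 2 of RH asserts more than our part 3, namely that non-deterministic configurations are never stationary. Its proof treats the absolute value of a sum as the sum of the absolute values, in their equation (22). The assertion is false.

**Example 1.** Let $n=2$ and $g(11)>g(00)>g(10)>g(01)$. Then $h_1=1-2(1-p_2)^2$ and $h_2=2p_1-1$, so $(1/2,\,1-1/\sqrt2)$ is stationary.

### 4.2 Convergence results

The proof of Theorem 3 of RH also infers from the continuity of $f$ that $f$ is a gradient, in their equation (36). This fails in Example 1, where $\partial f_1/\partial p_2=8p_1(1-p_1)(1-p_2)$ and $\partial f_2/\partial p_1=4p_2(1-p_2)$. Claim (C) itself fails with three bits.

**Example 2.** Let $g$ take the values $8,1,3,6,5,4,2,7$ at $000,001,\dots,111$. For each $i$, the four solutions with $y_i=1$ have values summing to $18$. They therefore win $18-(1+2+3+4)=8$ of their $16$ comparisons with the other four. Thus $h_i(c_3)=0$ for all $i$, and $X(t)=c_3$ for all $t$.

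This example leaves open whether sampling noise, or a perturbation of the initial PV, restores the claim. The next theorem shows that neither does. In its construction, five components of the PV stay near the center for a long time. Meanwhile the sixth loses the bit value that every local maximum needs.

**Theorem 2.** There are an injective function $g$ on $\{0,1\}^6$ and an open neighborhood $U$ of $c_6$ such that the following hold whenever $X(0)\in U$.

1. $X(t)$ stays bounded away from all corners for $t\ge0$.
2. If $p(0)\to X(0)$, then the probability that $p(\infty)$ is a local maximum tends to $0$.

In particular, (A), (B) and (C) are false.

**Proof.** *Step 1: the function.* Define $r$ on $\{0,1\}^4$ by the following table.

| $x_2x_3x_4$ | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| $x_1=1$ | 16 | −5 | 1 | 2 | 3 | 4 | −6 | −7 |
| $x_1=0$ | −8 | 13 | −9 | −10 | −11 | −12 | 14 | 15 |

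The absolute values are $1,\dots,16$, each occurring once. Hence

$$R(x,z)=(2z-1)\,r(x)$$

is an injective integer-valued function on $\{0,1\}^5$. Put $\sigma(y)=1$ if $y$ is a local maximum of $R$, and $\sigma(y)=-1$ otherwise. Define

$$g(y,y_6)=3R(y)+y_6\,\sigma(y),\qquad y\in\{0,1\}^5,\ y_6\in\{0,1\}.$$

Solutions with different $y$ are ordered by $R$, and the last bit breaks the remaining ties. So $g$ is injective.

No solution $(y,0)$ is a local maximum of $g$. If $\sigma(y)=1$, flipping the last bit improves it. If $\sigma(y)=-1$, flipping some bit of $y$ does.

*Step 2: the ODE.* Write a configuration as $(u,q,p_6)$ with $u\in[0,1]^4$. The last bit decides a comparison only when the first five bits agree, so the first five components of $f$ are the drift of $R$. For independent samples $a,b$ from $\Pr(\cdot\mid u)$, put

$$\phi(u)=E\{(a-b)\operatorname{sgn}(r(a)-r(b))\},\qquad H(u)=E\{\operatorname{sgn}(r(a)+r(b))\}.$$

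Thus $\phi$ is the drift of $r$. We claim that

$$\frac{du}{dt}=(2q-1)\,\phi(u),\qquad \frac{dq}{dt}=2q(1-q)\,H(u).\tag{5}$$

The second equation is (3). For the first, condition on the fifth bits of the two samples. If both are $1$, the drift of $u$ is $\phi$. If both are $0$, it is $-\phi$. If they differ, it is $\pm E\{(a-b)\operatorname{sgn}(r(a)+r(b))\}$, which vanishes by exchanging $a$ and $b$. Since $q^2-(1-q)^2=2q-1$, the claim follows.

*Step 3: the signs at the center.* Let

$$S=\{r\ge13\}=\{1000,0001,0110,0111\},\qquad Q=\{1\le r\le4\}=\{1010,1011,1100,1101\},$$

and let $P_S(u)$ and $P_Q(u)$ be their probabilities. The sum $r(a)+r(b)$ is positive if at least one sample is in $S$ or both are in $Q$, and it is negative otherwise. Therefore

$$H=1-2(1-P_S)^2+2P_Q^2 .$$

At $c_4$ we have $P_S=P_Q=1/4$. The $i$th partial derivative of either probability there is the number of members of the set with $x_i=1$, minus the number with $x_i=0$, divided by $8$. So $\nabla P_S=(-1/4,0,0,0)$ and $\nabla P_Q=(1/2,0,0,0)$, and

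$$\nabla H(c_4)=3\nabla P_S+\nabla P_Q=(-1/4,0,0,0).$$

In the table, the entry $16$ beats all eight entries of the row $x_1=0$, and each other entry of the row $x_1=1$ beats five. This makes $43$ wins and $21$ losses, so (3) gives $\phi_1(c_4)=\frac12\cdot\frac{22}{64}>0$. Consequently,

$$H(c_4)=0,\qquad \nabla H(c_4)\cdot\phi(c_4)<0.\tag{6}$$

Next consider $h_6$. In (3), the pairs of samples that differ in the first five bits cancel on exchanging the samples. This leaves

$$h_6=\sum_{y\in\{0,1\}^5}\sigma(y)\Pr(y\mid u,q)^2 .$$

A local maximum of $R$ has $R>0$, because flipping the fifth bit changes the sign of $R$. Exactly $16$ strings have $R>0$. One of them, $10101$, has the better neighbor $10111$. So $R$ has at most $15$ local maxima, and

$$h_6\le\frac{15-17}{32^2}<0\qquad\text{at }(u,q)=c_5.\tag{7}$$

*Step 4: a conserved quantity.* By (6), near $c_4$ the set $\{H=0\}$ is a smooth hypersurface transversal to $\phi$. Parametrize it by $v\in\mathbb R^3$, with $v=0$ at $c_4$. Assign the coordinates $(s,v)$ to the point reached from $v$ by following $\phi$ for time $s$. By the inverse function theorem, these are smooth coordinates near $c_4$. In them, $H(0,v)=0$ and $\partial H/\partial s=\nabla H\cdot\phi<0$, and (5) becomes

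$$\frac{dv}{dt}=0,\qquad\frac{ds}{dt}=2q-1,\qquad\frac{dq}{dt}=2q(1-q)\,H(s,v).$$

Define

$$V=\|v\|^2-\int_0^sH(\xi,v)\,d\xi-\tfrac12\ln\bigl(4q(1-q)\bigr).\tag{8}$$

The three terms, taken with their signs, are nonnegative. They vanish only for $v=0$, $s=0$ and $q=1/2$, respectively. Along solutions,

$$\frac{dV}{dt}=0-(2q-1)H+(2q-1)H=0.$$

So $V$ is a Lyapunov function for (5) at $c_5$. In particular, given a small ball around $c_5$, every solution of (5) that starts close enough to $c_5$ stays in that ball forever. Indeed, its value of $V$ is below the minimum of $V$ on the boundary sphere.

*Step 5: the last bit is lost.* Let $p^0=(c_5,0)$. By (3) and (7), $f_6\le0$ near $p^0$ in $K$, so $V+p_6^2$ is a Lyapunov function for the ODE of $g$ at $p^0$. Lemma 3 applies with $i=6$ and gives a neighborhood $D$ of $p^0$.

Choose a closed ball $B\subset(0,1)^5$ around $c_5$ and $\delta>0$ such that $h_6\le-\delta$ on $B$ and $B\times[0,\delta)\subset D$. By Step 4, there is an open neighborhood $U'$ of $c_5$ from which solutions of (5) never leave $B$. Put $U=U'\times(0,1)$.

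If $X(0)\in U$, the first five components of $X$ stay in $B$, which proves part 1. By (4), $X_6(t)\to0$, so $X$ visits $D$. Lemma 3 gives $\Pr(p_6(\infty)=0)\to1$. No local maximum has last bit $0$, which proves part 2. ⋄

**Remark 1.** In the plane $v=0$, the function (8) has a nondegenerate minimum at $(s,q)=(0,1/2)$. The nearby level curves are closed and contain no stationary point, so they are periodic orbits. Hence no function increases strictly along all non-stationary solutions, and the argument of RH cannot be repaired by another choice of potential. A closely related mechanism, in which a population moves back and forth along one orbit of a fixed vector field, appears in (Piliouras and Schulman, 2018) for two competing species. Here it arises from a single fixed objective function.

We now give the corrected convergence theorem.

**Theorem 3.** Let $g$ be injective, let $X(0)\in(0,1)^n$, and let $p(0)\to X(0)$. If $X(t)$ converges to a corner $y$, then $y$ is a local maximum of $g$ and

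$$\lim_{\alpha\to0}\Pr(p(\infty)=y)=1.$$

**Proof.** By part 2 of Theorem 1, $y$ is a local maximum. Relabel so that $y=0$. Then $h_i(0)=-1$ for all $i$, and by (3) the function $\|p\|^2$ is a Lyapunov function at $0$. Since $X$ visits every neighborhood of $0$, Lemma 3 gives $\Pr(p_i(\infty)=0)\to1$ for each of the $n$ positions. ⋄

Thus, for a given $g$, claim (C) holds exactly when the solution from $c_n$ converges to a corner, and (B) then holds too. The hypothesis can often be verified directly.

**Corollary 1.** Let $g$ be injective. Suppose that there is $y\in\Omega$ such that, for every $x\ne y$, flipping the first bit in which $x$ differs from $y$ increases $g$. Then (B) and (C) hold for $g$, with limit $y$.

**Proof.** Relabel so that $y=(1,\dots,1)$. Fix $i$ and assume inductively that $X_j(t)\to1$ for all $j<i$. By symmetry between the samples,

$$2h_i=E\{\operatorname{sgn}(g(a^{i\to1})-g(b^{i\to0}))+\operatorname{sgn}(g(b^{i\to1})-g(a^{i\to0}))\}.$$

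On the face where $p_j=1$ for all $j<i$, the two differences have a positive sum by hypothesis. So the sum of their signs is nonnegative, and it equals $2$ when $a=b$. Hence $h_i\ge\Pr(a=b)\ge2^{-n}$ on that face. By uniform continuity, $h_i(X(t))\ge2^{-n-1}$ for large $t$, and (4) gives $X_i(t)\to1$. Thus $X(t)\to y$, and Theorem 3 applies. ⋄

The corollary covers all injective linear functions, all injective monotone functions, and every injective function obtained by breaking the ties of LeadingOnes. The first two classes are treated in the earlier work cited in Section 1, with explicit probability bounds in (Rastegar, 2011).

## 5 Conclusion

Injectivity does not make the cGA converge to a local maximum, however small the learning step is. On the function of Theorem 2, the probability of doing so tends to zero. The main theorem of RH must therefore be weakened. For every injective function, the local maxima are exactly the asymptotically stable points of the ODE. If the ODE converges to a corner, the algorithm ends at that local maximum with probability tending to one.

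Two questions remain. We do not know the least number of bits for which (B) fails. We also do not know whether (C) holds for every injective function whose ODE has no non-deterministic stationary configuration.
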